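\documentclass[conference]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\tr}{Tr}
\newcommand{\ket}[1]{| #1 \rangle}
\newcommand{\bra}[1]{\langle #1 |}
\newcommand{\id}{\mathrm{id}}
\newcommand{\one}{\mathbf{1}}
\def\cR{{\cal R}}
\def\cT{{\cal T}}

\begin{document}

\title{Source Compression with a Quantum Helper:\\ Near-Optimality of Time Sharing for Random Sources\\ with a Helper of Moderate Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The entanglement-assisted rate region for compressing a quantum source with a quantum helper is an optimisation over an auxiliary system of unbounded dimension. Without entanglement between helper and decoder, no single-letter formula is known. We determine both regions for Haar-random sources, with high probability and up to an error that vanishes polynomially in the dimension. The dimensions are taken to be powers of a large parameter, one boundary case is excluded, and the helper's system may not be too large: it suffices that its dimension is at most that of the compressed system or at most the rank of the source. For these sources the helper can do essentially no better than to forward a fraction of his copies. Hence an auxiliary system with one dimension more than his own is enough, and entanglement assistance gives a vanishing gain. The same converse evaluates, up to a vanishing error, the squashed entanglement and the regularised entanglement of purification of the corresponding random states. It follows from a computable outer bound that holds for every source.
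\end{abstract}

\section{Introduction}

In source coding with a helper, Alice compresses a source for Charlie, who also receives a rate-limited message from Bob, the holder of correlated data. The classical problem was solved by Wyner \cite{Wyner} and by Ahlswede and K\"orner \cite{AK}. Their formula can be evaluated because its auxiliary variable has a bounded alphabet.

Hsieh and Watanabe \cite{HW15,HW16} found a single-letter formula for the fully quantum problem when Bob and Charlie share entanglement. Its boundary is the quantum information bottleneck function \cite{DHW}. They left open whether the dimension of the auxiliary system can be bounded, and what the region is without the shared entanglement.

Later work has mostly found obstacles. Dimension bounds for quantum auxiliary systems were already known to be difficult \cite{BG}. Ahmed and Smith \cite{AS} showed that squashed entanglement need not be attained in finite dimension. Wolff \emph{et al.} \cite{Wolff} transferred this to the bottleneck function, and showed that an auxiliary system cannot in general be compressed even approximately. Without assistance, the best sum rate of the natural block codes is a regularised entanglement of purification \cite{THLD}, and that regularisation is necessary \cite{KG}.

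Do these obstacles affect a typical source? In this paper we show that, in a large range of dimensions, their effect on the rates is negligible. Let the source $\rho_{AB}$ be the marginal of a Haar-random pure state on $ABR$, with dimensions $d^a,d^b,d^r$. Suppose that $b\le\max\{a,r\}$ and $b\ne|a-r|$; Theorem~\ref{thm_typ} allows a somewhat larger $b$. Then, with probability tending to one, the least rate of Alice at helper rate $R_2\le H(B)$ is
\[
H(A)-\frac{I(A;B)}{H(B)}\,R_2
\]
up to an additive error $d^{-c}$, with or without assistance. This is the rate obtained when Bob forwards some of his copies and discards the others. It answers both questions for these sources, up to that error. They remain open for arbitrary sources.

The converse rests on an exclusion property. However Bob splits his system into a part $C$ for Charlie and a remainder $E$, strong correlation between $C$ and $A$ forces $E$ to be decoupled from $R$. We prove this in a form that does not involve the dimensions of $C$ and $E$, using a weighted Hilbert--Schmidt estimate of the kind used for decoupling \cite{DBWR} and for spectral extractors \cite{BFSS}. Frenkel's integral formula \cite{Frenkel,HT} then turns it into an entropy inequality with vanishing error.

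The closest earlier results are the following. Entropy contraction in the presence of an arbitrary auxiliary system has been bounded through spectral gaps and mixing times \cite{GR,GJLL}, with a loss of at least a constant factor. Hayden, Leung and Winter \cite{HLW} studied correlation measures of random states, and bounded the squashed entanglement from above by half the mutual information. Hayden, Headrick and Maloney \cite{HHM} suggested that this bound is tight for holographic states. Akers \emph{et al.} \cite{AFLR} obtained the leading order of the entanglement of purification for a class of random tensor networks. Corollary~\ref{cor} gives both measures for Haar-random states in our range, up to a vanishing additive error.

\textit{Notations.} All systems are finite dimensional, $|A|$ is the dimension of $A$, and $\pi_A=\one_A/|A|$. Logarithms are to base two. The symbols $H$, $I$ and $D$ denote von Neumann entropy, mutual information and relative entropy. For a vector $\ket{z}$, not necessarily normalised, $z_X$ is the marginal of $\ket{z}\bra{z}$ on $X$. Identity factors are often omitted. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_2$ for the Hilbert--Schmidt norm, and $\|\Theta\|_{2\to2}$ for the norm of a linear map between Hilbert--Schmidt spaces. Note that $\|\Theta\otimes\id\|_{2\to2}=\|\Theta\|_{2\to2}$. Finally, $X_+$ is the positive part of a Hermitian operator or real number $X$.

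\section{Relevant protocols and tools}

Throughout, $\ket{\psi_{ABR}}$ purifies the source $\rho_{AB}$, and we assume $H(B)>0$.

Schumacher compression \cite{Schumacher} transfers $B$ using $H(B)$ qubits per copy. State merging \cite{HOW} transfers $A$ to a receiver who holds $C$, preserving the purification. With free classical communication, its optimal net cost is $H(A|C)$ ebits per copy. Hsieh and Watanabe combined state merging with the quantum reverse Shannon theorem \cite{QRST} to characterise the assisted region $\cR_{\rm ea}$, which is defined in the next section.

\begin{theorem}[Hsieh and Watanabe \cite{HW15,HW16}]\label{thm_HW}
$\cR_{\rm ea}$ is the closure of the set of pairs $(R_1,R_2)$ with
\[
R_1\ge H(A|C)_\phi,\qquad R_2\ge\tfrac12 I(RA;C)_\phi,
\]
where $\ket{\phi_{ARCE}}$ is obtained from $\ket\psi$ by an isometry $B\to CE$, and $C$, $E$ have arbitrary finite dimensions.
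\end{theorem}

For states $\rho,\sigma$ and $u\ge1$, the hockey-stick divergence is
\[
S_u(\rho\|\sigma)=\tr(\rho-u\sigma)_+=\max_{0\le Z\le\one}\tr Z(\rho-u\sigma).
\]
It lies in $[0,1]$, and it is convex and non-increasing in $u$. The trace distance $S_1$ is symmetric in its arguments.

\begin{theorem}[Frenkel \cite{Frenkel}, in the form of \cite{HT}]\label{thm_F}
If the support of $\rho$ lies in that of $\sigma$, then
\[
(\ln2)\,D(\rho\|\sigma)=\int_1^\infty\Big(\frac{S_\gamma(\rho\|\sigma)}{\gamma}+\frac{S_\gamma(\sigma\|\rho)}{\gamma^2}\Big)d\gamma .
\]
\end{theorem}

\section{Main Result}

A code for $n$ copies of the source works as follows. Bob and Charlie share an entangled state on $T_BT_B'$. Bob applies an isometry $B^nT_B\to ME$ and sends the system $M$, of at most $nR_2$ qubits, to Charlie. Alice then merges $A^n$ to Charlie, using free classical communication and a net amount of at most $nR_1$ ebits. As usual in state merging, the error is measured on the whole pure state of $A^nMT_B'R^nE$.

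Let $\cR_{\rm ea}$ be the closure of the set of rate pairs achievable with vanishing error. Let $\cR_0$ be the corresponding set when $T_BT_B'$ is trivial. We compare both with the time-sharing region $\cT$, which consists of the pairs with
\[
R_2\ge0,\qquad R_1\ge\max\{H(A|B),\ H(A)-2\lambda R_2\},
\]
where
\[
\lambda=\frac{I(A;B)}{2H(B)},\qquad 1-\lambda=\frac{I(R;B)}{2H(B)} .
\]

The outer bound uses four matrix norms. Let $P$ be the projector onto the support of $\psi_{AR}$. For operators $X$ on $AR$, put
\begin{align*}
\Theta_R(X)&=\tr_A(PXP)-\tr(PX)\,\pi_R,\\
\Theta_A(X)&=\tr_R(PXP)-\tr(PX)\,\pi_A .
\end{align*}
Define
\begin{align*}
K_A&=|A|\,\|\tr_AP\|, & L_A&=\max\{1,|A|\,\|\Theta_R\|_{2\to2}^2\},\\
K_R&=|R|\,\|\tr_RP\|, & L_R&=\max\{1,|R|\,\|\Theta_A\|_{2\to2}^2\}.
\end{align*}
We will see that $\log K_A$ bounds the correlation of $C$ with $A$, and that correlation well above $\log L_A$ decouples $E$ from $R$. Set
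\begin{align*}
\Lambda&=\sup_{0<\theta<1}\min\Big\{\frac{K_A^{\theta}}{L_A},\,K_A^{1-\theta},\,\frac{K_R^{1-\theta}}{L_R},\,K_R^{\theta}\Big\},\\
\kappa&=\max\Big\{\frac{\log K_A}{I(A;B)},\,\frac{\log K_R}{I(R;B)}\Big\},\\
\varepsilon&=\kappa\,(1+5\Lambda^{-1/4})-1,\\
\Delta&=\min\big\{I(A;B),\ I(R;B),\ \tfrac12\varepsilon H(B)\big\},
\end{align*}
with $\Delta=0$ if either mutual information vanishes. The number $\Delta$ involves no auxiliary system, and it is unchanged when $A$ and $R$ are exchanged.

\begin{theorem}\label{thm_main}
For every source and every extension $\phi_{ARC}$ of $\psi_{AR}$,
\begin{equation}\label{eq_main}
I(A;C)\le\lambda\,I(RA;C)+\Delta .
\end{equation}
Moreover,
\begin{equation}\label{eq_incl}
\cT\subseteq\cR_0\subseteq\cR_{\rm ea}\subseteq\cT-(\Delta,0),
\end{equation}
and every point of $\cT$ is obtained in Theorem~\ref{thm_HW} with $|C|\le|B|+1$.
\end{theorem}

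\begin{theorem}\label{thm_typ}
Fix $a,b,r>0$ such that either $b<|a-r|$, or $b>|a-r|$ and
\begin{equation}\label{eq_range}
\frac{2(b-r)_+}{a+b-r}+\frac{2(b-a)_+}{r+b-a}<1 .
\end{equation}
Let $\ket{\psi_{ABR}}$ be Haar random, with $|A|=\lceil d^a\rceil$, $|B|=\lceil d^b\rceil$ and $|R|=\lceil d^r\rceil$. There is $c=c(a,b,r)>0$ such that, for all large $d$, we have $\Delta\le d^{-c}$ with probability at least $1-d^{-c}$.
\end{theorem}

Condition (\ref{eq_range}) holds whenever $|a-r|<b\le\max\{a,r\}$. In that case one term vanishes, and the other is less than one because $b<a+r$. For $a=r$, the condition reads $b<4a/3$.

Recall that the squashed entanglement \cite{CW} of $\psi_{AR}$ is $E_{\rm sq}=\frac12\inf I(A;R|C)$, taken over its extensions. The regularised entanglement of purification \cite{THLD} is $E_p^\infty=\lim_n\frac1n\inf H(A^nC)$, taken over extensions of $\psi_{AR}^{\otimes n}$.

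\begin{corollary}\label{cor}
For every source,
\begin{gather*}
0\le\tfrac12I(A;R)-E_{\rm sq}(\psi_{AR})\le\Delta,\\
0\le\min\{H(A),H(R)\}-E_p^\infty(\psi_{AR})\le\Delta .
\end{gather*}
\end{corollary}

For example, take a Haar-random pure state of three $d$-dimensional systems. With probability tending to one, any two of them have squashed entanglement $\frac12\log d+o(1)$, although their coherent information is $o(1)$.

\subsection{Direct part}

Fix $t\in[0,1]$. Bob sends a fraction $t$ of his copies by Schumacher compression and keeps the rest. Alice merges the corresponding copies of $A$ at cost $H(A|B)$ each, and the remaining copies at cost $H(A)$ each. This achieves
\[
R_1=H(A)-tI(A;B),\qquad R_2=tH(B),
\]
with no entanglement between Bob and Charlie. Every point of $\cT$ dominates such a pair, so $\cT\subseteq\cR_0$. The inclusion $\cR_0\subseteq\cR_{\rm ea}$ holds by definition.

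In Theorem~\ref{thm_HW}, the same pair comes from the erasure channel that transmits $B$ with probability $t$. Its output has dimension $|B|+1$, and it gives $I(A;C)=tI(A;B)$ and $I(RA;C)=2tH(B)$.

\subsection{Converse part}

Let $\ket{\phi_{ARCE}}$ purify an arbitrary extension of $\psi_{AR}$, so that $P\ket\phi=\ket\phi$. For $u\ge1$, write
\begin{align*}
x_u&=S_u(\phi_{AC}\|\pi_A\otimes\phi_C),\\
y_u&=S_u(\phi_{RE}\|\pi_R\otimes\phi_E).
\end{align*}

\begin{lemma}\label{lem_dom}
$\phi_{AC}\le K_A\,\pi_A\otimes\phi_C$ and $\phi_{RE}\le K_R\,\pi_R\otimes\phi_E$.
\end{lemma}

\begin{IEEEproof}
Let $\{\ket{v_i}\}$ be an orthonormal basis of the range of $P$, and put $\ket\Omega=\sum_i\ket{v_i}_{AR}\ket i_{B'}$. Then $\Omega_{B'}=\one$. The operator $\Omega_{AB'}$ has the same non-zero eigenvalues as $\Omega_R=\tr_AP$. Hence
\[
\Omega_{AB'}\le K_A\,\pi_A\otimes\Omega_{B'} .
\]
We have $\ket\phi=Y\ket\Omega$ for some linear map $Y:B'\to CE$. Applying the completely positive map $\tr_E(Y\cdot Y^\dagger)$ gives the first claim. The second follows by symmetry.
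\end{IEEEproof}

The next lemma is the exclusion property.

\begin{lemma}\label{lem_ex}
For every $u\ge1$,
\begin{align*}
x_u+y_1&\le1+2(2L_A/u)^{1/4},\\
y_u+x_1&\le1+2(2L_R/u)^{1/4}.
\end{align*}
\end{lemma}

\begin{IEEEproof}
By symmetry it suffices to prove the first inequality. Write $s=\|\Theta_R\|_{2\to2}$ and $g=\phi_C$.

Let $Z$ be the projector on $AC$ onto the support of $(\phi_{AC}-u\,\pi_A\otimes g)_+$, and put $p=\bra\phi Z\ket\phi$. Since $0\le x_u=p-u\tr[(\pi_A\otimes g)Z]$, we have
\begin{equation}\label{eq_Z}
x_u\le p,\qquad \tr[(\one_A\otimes g)Z]\le|A|/u .
\end{equation}

Let $W$ be the projector on $RE$ that attains $y_1$, and define
\[
F_0=(\Theta_R^\dagger\otimes\id)(W)=P\big(W-\pi_R\otimes\tr_RW\big)P .
\]
Then $F_0\le\one$ and $\bra\phi F_0\ket\phi=y_1$. The positive part $F=(F_0)_+$ acts on $ARE$ and satisfies
\begin{equation}\label{eq_F}
0\le F\le\one,\quad F=PFP,\quad y_1\le q:=\bra\phi F\ket\phi .
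\end{equation}

We first show that $F$ has a small partial trace. For a unit vector $\ket e$ and an orthonormal basis $\{\ket f\}$ of $E$,
\begin{align*}
\bra e\tr_{AR}F_0^2\ket e&=\sum_f\big\|\Theta_R^\dagger(\bra fW\ket e)\big\|_2^2\\
&\le s^2\bra e\tr_RW^2\ket e\le s^2|R| .
\end{align*}
As $F^2\le F_0^2$, it follows that
\begin{equation}\label{eq_small}
\tr_{AR}F^2\le s^2|R|\,\one_E .
\end{equation}

Next, put $\ket w=g^{-1/4}\ket\phi$, with the inverse taken on the support of $g$, and $\ket z=F\ket w$. We have $w_C=g^{1/2}$. Complementary marginals of a vector have equal Hilbert--Schmidt norms, so
\[
\|w_{ARE}\|_2=1,\qquad\|z_{ARE}\|_2=\|Fw_{ARE}F\|_2\le1 .
\]
By the Cauchy--Schwarz inequality and (\ref{eq_small}),
\begin{align*}
\|z_E\|_2^2&=\tr\big[F(\one_{AR}\otimes z_E)F\,w_{ARE}\big]\\
&\le\|F(\one_{AR}\otimes z_E)\|_2\le s\sqrt{|R|}\,\|z_E\|_2 .
\end{align*}
Thus $\|z_E\|_2^2\le s^2|R|$. Since $P\ket z=\ket z$,
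\[
z_{RE}=\pi_R\otimes z_E+(\Theta_R\otimes\id)(z_{ARE}).
\]
The second term has zero partial trace over $R$, so the two terms are orthogonal. Therefore
\begin{equation}\label{eq_zAC}
\|z_{AC}\|_2^2=\|z_{RE}\|_2^2\le\frac{\|z_E\|_2^2}{|R|}+s^2\|z_{ARE}\|_2^2\le2s^2 .
\end{equation}

The operators $F$ and $g$ act on different systems, so $F\ket\phi=g^{1/4}\ket z$. By the Cauchy--Schwarz inequality and (\ref{eq_Z}), with traces over $AC$,
\[
\|g^{1/4}Zg^{1/4}\|_2^2=\tr(g^{1/2}Z)^2\le\tr(ZgZ)\le|A|/u .
\]
Combining this with (\ref{eq_zAC}) gives
\begin{equation}\label{eq_orth}
\|ZF\ket\phi\|^2=\tr\big[g^{1/4}Zg^{1/4}z_{AC}\big]\le\sqrt{2L_A/u} .
\end{equation}

Finally, $\|F\ket\phi\|^2\le q$ and $\|(\one-Z)\ket\phi\|^2=1-p$. Hence (\ref{eq_orth}) yields
\begin{align*}
q&=\bra\phi ZF\ket\phi+\bra\phi(\one-Z)F\ket\phi\\
&\le(2L_A/u)^{1/4}+\sqrt{(1-p)q}\\
&\le(2L_A/u)^{1/4}+\tfrac12(1-p+q).
\end{align*}
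So $p+q\le1+2(2L_A/u)^{1/4}$, and the claim follows from (\ref{eq_Z}) and (\ref{eq_F}).
\end{IEEEproof}

To pass to entropies we bound the integrand of Theorem~\ref{thm_F} by chords, as in the reverse Pinsker inequalities of \cite{HT}, with one additional node.

\begin{lemma}\label{lem_chord}
Let $\rho\le K\sigma$ be states, with $K>1$. Let $0<\theta<1$, $u=K^\theta$ and $v=K^{1-\theta}$. Then
\[
\frac{D(\rho\|\sigma)}{\log K}\le\theta S_1+(1-\theta)S_u+\frac1{\min\{u,v\}-1},
\]
where $S_\gamma=S_\gamma(\rho\|\sigma)$.
\end{lemma}

\begin{IEEEproof}
Since $S_\gamma(\sigma\|\rho)\le S_1$, the second term in Theorem~\ref{thm_F} contributes at most $S_1$. The function $S_\gamma$ is convex and vanishes for $\gamma\ge K$. Bounding it by its chords on $[1,u]$ and $[u,K]$, we get
\begin{align*}
\int_1^u\frac{S_\gamma}\gamma d\gamma&\le\Big(\frac{u\ln u}{u-1}-1\Big)S_1+\Big(1-\frac{\ln u}{u-1}\Big)S_u,\\
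\int_u^K\frac{S_\gamma}\gamma d\gamma&\le\Big(\frac{v\ln v}{v-1}-1\Big)S_u .
\end{align*}
The three contributions add up to
\[
(\ln2)\,D(\rho\|\sigma)\le\frac{u\ln u}{u-1}S_1+\frac{v\ln v}{v-1}S_u .
\]
Divide by $\ln K$ and use $S_1,S_u\le1$.
\end{IEEEproof}

We now prove (\ref{eq_main}). Data processing gives $I(A;C)\le I(A;B)$. Since $I(RA;C)\le2H(B)$, it also gives
\[
I(A;C)\le I(RA;C)\le\lambda I(RA;C)+I(R;B).
\]
This covers the first two terms in the definition of $\Delta$, and we may assume that both are positive.

We have $I(A;C)\le D(\phi_{AC}\|\pi_A\otimes\phi_C)\le\log K_A$ by Lemma~\ref{lem_dom}, and likewise for $I(R;E)$. The choices $C=B$ and $E=B$ show that $K_A,K_R>1$ and $\kappa\ge1$.

Fix $\theta\in(0,1)$, and let $m$ be the corresponding minimum in the definition of $\Lambda$. Suppose that $m\ge2$, and put $u=K_A^\theta$ and $u'=K_R^{1-\theta}$. Apply Lemma~\ref{lem_chord} to $AC$ with exponent $\theta$, and to $RE$ with exponent $1-\theta$. Together with Lemma~\ref{lem_ex}, this gives
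\begin{align*}
&\frac{I(A;C)}{\log K_A}+\frac{I(R;E)}{\log K_R}\\
&\quad\le(1-\theta)(x_u+y_1)+\theta(y_{u'}+x_1)+\frac2{m-1}\\
&\quad\le1+2(2/m)^{1/4}+\frac4m\ \le\ 1+5m^{-1/4}.
\end{align*}
If $m<2$, the final bound is trivial, because each fraction on the left is at most one. Optimising over $\theta$, we conclude that
\begin{equation}\label{eq_mono}
\frac{I(A;C)}{I(A;B)}+\frac{I(R;E)}{I(R;B)}\le1+\varepsilon .
\end{equation}

Purity of $\phi$ gives $H(RE)=H(AC)$ and $H(E)=H(ARC)$. It follows that
\[
I(R;E)=I(A;C)+I(R;B)-I(RA;C).
\]
Substitute this into (\ref{eq_mono}) and use $I(A;B)+I(R;B)=2H(B)$. The result is
\[
I(A;C)\le\lambda I(RA;C)+2\lambda(1-\lambda)\,\varepsilon H(B).
\]
As $2\lambda(1-\lambda)\le\frac12$, this proves (\ref{eq_main}).

For a rate pair as in Theorem~\ref{thm_HW}, inequality (\ref{eq_main}) gives
\[
R_1\ge H(A)-I(A;C)\ge H(A)-2\lambda R_2-\Delta .
\]
Also $R_2\ge0$, and $R_1\ge H(A|B)$ by data processing. Hence $(R_1+\Delta,R_2)$ lies in the closed set $\cT$. This is the last inclusion in (\ref{eq_incl}), and the proof of Theorem~\ref{thm_main} is complete.

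\subsection{Random sources}

Here we prove Theorem~\ref{thm_typ}. Implied constants and the positive constants $c_1,c_2$ depend only on $a,b,r$. We use two standard facts.

\begin{itemize}
\item[(i)] Let $G$ be a $k\times l$ matrix of independent standard complex Gaussians. Then $\mathbb E\|G\|^4=O((k+l)^2)$. If $l\le k$, all $l$ singular values of $G$ equal $\sqrt k+O(\sqrt l)$ with probability at least $1-2e^{-l}$ \cite{ASz}.
\item[(ii)] For fixed $k\times l$ matrices $N_i$ and independent uniform signs $\epsilon_i$, we have $\mathbb E\|\sum_i\epsilon_iN_i\|\le(2\ln(k+l)\sum_i\|N_i\|^2)^{1/2}$ \cite[Theorem 4.1.1]{Tropp}.
\end{itemize}

Write $\ket\psi$ as the normalisation of a standard complex Gaussian vector in $ABR$. If $r>a+b$, fact (i) shows that all eigenvalues of $\psi_{AB}$ are $(1+O(d^{-c_1}))/(|A||B|)$, except with probability smaller than any power of $1/d$. Then $\Delta\le I(A;B)=O(d^{-c_1})$. The case $a>r+b$ is symmetric.

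Now assume $b>|a-r|$ and (\ref{eq_range}). These force $b<a+r$, so each exponent is smaller than the sum of the other two. Apply (i) to the three ways of arranging the Gaussian vector as a matrix. With a similarly small probability of failure, all eigenvalues of $\psi_X$ are $(1+O(d^{-c_1}))/|X|$, for $X=A,B,R$.

On this event, $P\le(1+O(d^{-c_1}))|B|\psi_{AR}$ and $\tr P=|B|$. Therefore both $\log K_A$ and $I(A;B)$ equal
\[
\log\frac{|A||B|}{|R|}+O(d^{-c_1}).
\]
The same holds with $A$ and $R$ exchanged, so $\kappa=1+O(d^{-c_1})$.

It remains to bound $L_A$ and $L_R$. This is the familiar expansion property of random channels \cite{Hastings,Pisier}, and a crude version suffices. Arrange the Gaussian vector as a matrix $G:B\to AR$, with blocks $G_i:B\to R$ for $i=1,\dots,|A|$. Its range is that of $P$. Every $X=PXP$ has the form $GYG^\dagger$, and on the event above $\|X\|_2\ge\frac12|A||R|\,\|Y\|_2$ for large $d$.

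The operator $\Theta_R(X)$ is the traceless part of $\sum_iG_iYG_i^\dagger$. The expectation of the map $Y\mapsto\sum_iG_iYG_i^\dagger$ takes values in the multiples of $\one_R$, so subtracting it does not change the traceless part. Hence
\[
\|\Theta_R\|_{2\to2}\le\frac{2\|N\|}{|A||R|},\quad N=\sum_i\big(G_i\otimes\overline G_i-\mathbb E\,G_i\otimes\overline G_i\big).
\]
Symmetrisation, followed by (ii) and (i), gives
\begin{align*}
\mathbb E\|N\|&\le2\,\mathbb E\Big\|\sum_i\epsilon_iG_i\otimes\overline G_i\Big\|\\
&=O\big(\sqrt{|A|\log d}\,(|B|+|R|)\big).
\end{align*}
Fix $\zeta>0$. By Markov's inequality and symmetry, with probability $1-O(d^{-\zeta})$ and for large $d$,
\[
L_A\le d^{\,2(b-r)_++3\zeta},\qquad L_R\le d^{\,2(b-a)_++3\zeta}.
\]

By (\ref{eq_range}), there is $\theta\in(0,1)$ with
\begin{align*}
\theta(a+b-r)&>2(b-r)_+,\\
(1-\theta)(r+b-a)&>2(b-a)_+ .
\end{align*}
For this $\theta$ and a sufficiently small $\zeta$, we obtain $\Lambda\ge d^{c_2}$. Consequently
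\[
\Delta=O\big((d^{-c_1}+d^{-c_2/4})\log d\big),
\]
and any $c<\min\{c_1,c_2/4,\zeta\}$ proves Theorem~\ref{thm_typ}.

\subsection{Correlation measures}

Here we prove Corollary~\ref{cor}. The two differences are non-negative, as the extensions with $C$ trivial and with $C=B$ show.

Add (\ref{eq_main}) to the same inequality with $A$ and $R$ exchanged. This gives $I(A;C)+I(R;C)\le I(RA;C)+2\Delta$. Hence, for every extension,
\begin{align*}
I(A;R|C)&=I(A;R)+I(RA;C)-I(A;C)-I(R;C)\\
&\ge I(A;R)-2\Delta ,
\end{align*}
which is the claim for $E_{\rm sq}$.

For an extension $C$ of $\psi_{AR}^{\otimes n}$, put $U_i=CA_{<i}$ and $J_i=I(R_iA_i;U_i)\in[0,2H(B)]$. As in \cite{HW15}, independence of the copies and the chain rule give
\begin{gather*}
I(A^n;C)=\sum_iI(A_i;U_i),\\
2H(C)\ge I(R^nA^n;C)\ge\sum_iJ_i .
\end{gather*}
Applying (\ref{eq_main}) to each $U_i$, we get
\begin{align*}
H(A^nC)&=nH(A)-I(A^n;C)+H(C)\\
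&\ge\sum_i\big[H(A)+(\tfrac12-\lambda)J_i\big]-n\Delta .
\end{align*}
The bracket is affine in $J_i$. It equals $H(A)$ at $J_i=0$ and $H(R)$ at $J_i=2H(B)$. This proves the claim for $E_p^\infty$.

\section{Discussion}

In general, simulating a noisy channel with shared entanglement lets the helper do better than plain compression \cite{HW15}. For the sources of Theorem~\ref{thm_typ}, no such strategy improves Alice's rate by more than $d^{-c}$. The same holds for any limited rate of helper--decoder entanglement, since the resulting region lies between $\cR_0$ and $\cR_{\rm ea}$.

The dimension $|B|+1$ is asymptotically the least possible for these sources when $b>|a-r|$. If $H(A|C)\le H(A|B)+\delta$, then (\ref{eq_main}) gives
\[
2\log|C|\ge I(RA;C)\ge2H(B)-(\delta+\Delta)/\lambda .
\]
Here $\lambda$ is bounded away from zero, so $|C|\ge(1-o(1))|B|$ whenever $\delta=o(1)$.

Some restriction on the helper's size is needed. If $B$ consists of one part maximally entangled with $A$ and another maximally entangled with $R$, then sending only the first part beats time sharing. A random state with $b>a+r$ is close to this example. We do not know the region when $b<a+r$ but (\ref{eq_range}) fails, and we have not proved a vanishing gap on the boundary $b=|a-r|$.

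Finally, Theorem~\ref{thm_main} holds for every source, but $\Delta$ can be large for structured ones. Whether every source admits a computable approximate dimension bound is not settled here.

\end{document}
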